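\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\lb}{\underline{v}}
\newcommand{\ub}{\overline{v}}
\newcommand{\xl}{\underline{x}}
\newcommand{\xu}{\overline{x}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Gb}{\mathcal{G}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\MM}{\mathfrak{R}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Cost of Certifying a Price from Exact Conversion Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
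\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} A seller tests prices one at a time and observes the exact conversion rate at each. Following Bahamou, Besbes and Mouchtaki, she stops when her data guarantee a fraction $1-\eps$ of the optimal revenue against every consistent value distribution. We ask what it costs to reach this point when nothing is assumed about the shape of demand.
\textbf{Methodology/results:} Let values lie in $[\lb,\ub]$ with $\lb>0$, let $L=\ln(\ub/\lb)$, and let $\eps\le\min\{1/10,L\}$. We give a deterministic policy that stops, on every distribution, after $O(1+N^*+\log(L/\eps))$ experiments. Here $N^*$ is the fewest experiments with which a seller who already knew the distribution could satisfy the stopping rule. The term $N^*$ is necessary on every instance, and the logarithm is necessary on point masses. A second policy gives up only $O((1+L)\log\log(1/\eps))$ periods of optimal revenue, and for $L\ge2$ we prove a matching worst-case lower bound for randomized policies. With exact conversion rates, the minimax regret over $T$ periods for arbitrary distributions on $[0,1]$ is $\Theta(\log\log T)$, the rate that Kleinberg and Leighton obtained for identical buyers.
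\textbf{Managerial implications:} When demand is measured precisely, a price can be certified without trusting regularity. Irregular demand may call for many price changes, but only when an informed seller would also need many. The revenue cost of testing can be kept small even then.
\end{abstract}

\section{Introduction}\label{sec:intro}

A price experiment is expensive in two ways. It requires a price change, of which most firms can afford few. And while it lasts, the firm sells at a price that may be wrong. A seller therefore needs to know when she has experimented enough.

\citet{BBM} give an answer. In their model an experiment reveals the exact conversion rate at a price. They compute the largest fraction of the optimal revenue that a finite set of such observations guarantees, and they propose to stop once this fraction reaches $1-\eps$. Their computation covers both regular and arbitrary value distributions. Their dynamic experiments, however, select prices by ternary search, which needs a unimodal revenue curve.

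Demand that pools several segments, or that drops at round prices, can have many revenue peaks. The stopping rule is still meaningful for such demand, but it is not clear how to reach it. A worst-case count of experiments says little. It is of order $L/\eps$, where $L$ is the logarithmic width of the value range, but it is attained on curves with many tied peaks, where even a fully informed seller needs that many observations to satisfy the rule. This suggests two questions.
\begin{quote}
\emph{How many more experiments does an uninformed seller need than one who knows the demand curve and only has to document that her price is good? How much revenue must she give up along the way?}
\end{quote}
We answer both questions up to universal constants, with no restriction on the shape of the value distribution.

\subsection{Main Contributions}

Values lie in $[\lb,\ub]$ and $L=\ln(\ub/\lb)$. Unless stated otherwise, the results summarized here assume exact conversion rates, $\lb>0$ and $\eps\le\min\{1/10,L\}$.

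\medskip\noindent\textbf{The number of experiments, instance by instance.}
Let $N^*(F,\eps)$ be the size of the smallest set of prices whose conversion rates under $F$ satisfy the stopping rule. Theorem~\ref{thm:count} gives a deterministic policy that stops after
\[
O\bigl(1+N^*(F,\eps)+\log(L/\eps)\bigr)
\]
experiments for every $F$. No policy can use fewer than $N^*$ experiments on any instance, and the logarithm is needed on point masses. The content of the theorem is that the two terms \emph{add}. Branch and bound with midpoint splits can pay essentially their product, because it runs a separate binary search at each peak. In particular, the worst-case number of experiments on distributions with at most $k<L/(5\eps)$ atoms is $\Theta(k+\log(L/\eps))$, and the policy need not know $k$.

\medskip\noindent\textbf{The revenue given up.}
Suppose that each experiment lasts one period. Theorem~\ref{thm:loss} gives a second deterministic policy whose total shortfall is at most $(1+L)(15+\frac52\ln\ln(1/\eps))$ periods of optimal revenue. This holds even on instances that require order $L/\eps$ experiments. Theorem~\ref{thm:losslb} shows that, for $L\ge2$, every randomized policy that satisfies the stopping rule gives up $\Omega(L\log\log(1/\eps))$ periods on some instance. Here the two parameters must \emph{multiply}.

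The upper bound has a form that allows $\lb=0$. It implies that the minimax regret over $T$ periods, across all distributions on $[0,1]$, is $\Theta(\log\log T)$ (Corollary~\ref{cor:regret}). With exact conversion rates, an arbitrary market is thus no harder, in order of regret, than a market of identical buyers.

\medskip\noindent\textbf{Noisy observations.}
The bound on the number of prices survives sampling noise. With enough buyers per price, the first policy returns a $(1-3\eps)$-optimal price with high probability after the same order of price changes (Proposition~\ref{prop:noise}). The bounds on revenue are for exact feedback only.

\subsection{Literature Review}

Robust pricing from known conversion rates was studied by \citet{EM} for discrete distributions, by \citet{ABB} for one observed price, and by \citet{BBM} for any number of prices. We use the model and the stopping rule of the last paper, and its extremal distributions appear in the proof of Lemma~\ref{lem:gap}. To our knowledge, neither the comparison with $N^*$ nor the revenue cost of satisfying this rule has been studied for general distributions.

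\citet{KL} proved that the minimax regret is $\Theta(\log\log T)$ when all buyers share one value. This is the point-mass case of our model, and we borrow their idea of raising the price by increments much smaller than the remaining uncertainty. When each period reveals one random purchase decision, they show that regret is polynomial in $T$. Under that feedback, \citet{CCP} treat finitely many values, and \citet{PSTW} and \citet{TWZ} count the purchase decisions needed to find a good price. \citet{DLS} obtain nearly instance-optimal regret when the seller can offer each buyer a menu. In the stochastic models of these papers, sampling error governs the rates. Exact feedback isolates the cost of the search itself.

Comparing an algorithm with the shortest certificate is classical in Lipschitz optimization. The method of \citet{Piy} and \citet{Shu} always refines the interval with the best upper bound, as our policies do. \citet{Dan} and \citet{HJL} compare it with a sweep that knows the optimal value. For Lipschitz functions of one variable, the number of evaluations is governed by $\int dx/(\max f-f(x)+\eps)$; see \citet{BCG} and \citet{Zhao} for higher dimensions and instance-dependent lower bounds. Log-revenue is Lipschitz on one side only, as is typical of monotonic optimization \citep{Tuy}, and the integral is then the wrong benchmark. For $k\ge2$ evenly spaced atoms with equal revenues it is of order $k\log(1+L/(k\eps))$, whereas $N^*\le k+1$. In a related problem on Lipschitz curves, a multiplicative logarithm is unavoidable \citep{BD}.

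The closest precedent for an additive bound is due to \citet{GGKLS}, who find the maximum of $n$ numbers from a universe $\mathcal U$ with $\Theta(n+\log|\mathcal U|)$ unary tests. For $n$ products offered to one buyer, \citet{ELSS} obtain regret $O(n+\log T)$ and $O(n\log\log T)$, and a recent preprint sharpens these bounds \citep{OPD}. In those problems the $n$ unknowns are given and can be queried separately. A demand curve comes with no such decomposition, and it need not be discrete. Our first policy shares with that work the idea of carrying precision from one search to the next. Its way of retreating after a wrong guess resembles backtracking in binary search with errors \citep{FRPU}.

\section{Problem Formulation}\label{sec:model}

Fix $0\le\lb<\ub<\infty$. For a distribution $F$ on $[\lb,\ub]$, let $q(p)=\mathbb P_{v\sim F}(v\ge p)$ be the conversion rate at price $p$. Write $\Rev(p\mid F)=p\,q(p)$ and $\opt(F)=\max_p\Rev(p\mid F)$. The maximum is attained because revenue is upper semicontinuous. Let $\Gb$ be the class of all such distributions with $\opt(F)>0$.\footnote{\citet{BBM} also normalize $q(\ub)=0$. We allow an atom at $\ub$, but none of our lower bounds uses one.} When $\lb>0$, we put $L=\ln(\ub/\lb)$. Throughout, $\eps\in(0,1/10]$.

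\medskip\noindent\textbf{Information and certificates.}
An information set $\Iset$ consists of $(\lb,1)$ and finitely many pairs $(p,q(p))$. Let $\Gb(\Iset)$ be the set of distributions in $\Gb$ that agree with it. Its maximin ratio is
\[
\MM(\Iset)=\sup_{\Psi}\ \inf_{F'\in\Gb(\Iset)}\frac{\mathbb E_{p\sim\Psi}[\Rev(p\mid F')]}{\opt(F')},
\]
where $\Psi$ ranges over distributions on prices.

\begin{definition}
A finite set of prices is an \emph{$\eps$-certificate} for $F$ if the information set that it generates under $F$ satisfies $\MM(\Iset)\ge1-\eps$. The smallest size of an $\eps$-certificate is $N^*(F,\eps)$.
\end{definition}

\noindent\textbf{Policies and their costs.}
A policy tests prices $p_1,p_2,\dots$ and observes $q(p_t)$ after each test. It may adapt to these observations and may randomize. It is \emph{$\eps$-valid} if, for every $F\in\Gb$, it almost surely stops with an $\eps$-certificate. We measure its number of experiments $N$ and its \emph{loss}
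\[
\sum_{t=1}^{N}\left(1-\frac{\Rev(p_t\mid F)}{\opt(F)}\right),
\]
which is the revenue given up, in periods of optimal revenue.

\section{Gaps, Certificates and Steps}\label{sec:prelim}

This section replaces the maximin ratio by a simpler statistic, describes $N^*$, and introduces the operation from which both policies are built.

\paragraph{Notation.}
We work with log-prices $x\in[\xl,\xu]$, where $\xl=\ln\lb$ (possibly $-\infty$) and $\xu=\ln\ub$. Put
\[
y(x)=-\ln q(e^x)\in[0,\infty],\qquad f(x)=x-y(x),\qquad M=\max f=\ln\opt(F).
\]
The function $y$ is non-decreasing and $y(\xl)=0$. A point is \emph{known} if it is $\xl$ or has been tested. The known points cut $[\xl,\xu]$ into intervals, which we call \emph{cells}. The \emph{index} of a cell $(a,c)$ is $c-y(a)$. It is an upper bound for $f$ on $[a,c]$. Let $b$ be the largest value of $f$ at a known point, and let $U$ be the largest index. Then $b\le M\le U$. We call $g=U-b$ the \emph{gap}.

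\subsection{The Gap and the Shortest Certificate}

\begin{lemma}\label{lem:gap}
If $b>-\infty$, then
$e^{-g}\le\MM(\Iset)\le\frac12(1+e^{-g/2})$,
and posting the best known price guarantees the lower bound. In particular, $g\le\eps$ implies $\MM(\Iset)\ge1-\eps$, and $\MM(\Iset)\ge1-\eps$ implies $g\le5\eps$.
\end{lemma}

Randomizing the final price therefore changes the required gap by at most a constant factor. Both of our policies stop when $g\le\eps$ and recommend the best known price.

A seller who knows $\opt(F)$ can build a certificate from left to right. The next result adapts the sweep of \citet{Dan} to our setting.

\begin{proposition}\label{prop:sweep}
Let $\lb>0$. Start from $p=\lb$ and iterate $p\leftarrow e^{\eps}\opt(F)/q(p)$, with division by zero giving $\infty$. If $n$ iterations are needed to reach or exceed $\ub$, then
\[
N^*(F,\eps)\le n\le5\bigl(N^*(F,\eps)+1\bigr)\qquad\text{and}\qquad n\le\lceil L/\eps\rceil.
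\]
If $F$ is supported on $k$ points, then $N^*(F,\eps)\le k+1$.
\end{proposition}

\subsection{Steps}

Suppose $0<g<\infty$. A \emph{step with increment} $w\in(0,g/2]$ selects a cell $(a,c)$ of largest index, sets the \emph{level} $\lambda=b+w$, and tests
\[
z=y(a)+\lambda .
\]
Thus $e^z$ is the price that would earn $e^\lambda$ if no buyer were lost between $e^a$ and $e^z$. Primes denote values after the step.

\begin{lemma}\label{lem:step}
Every step has the following properties.
\begin{enumerate}
\item[(i)] $z-a\ge w$ and $c-z=g-w\ge g/2$.
\item[(ii)] The left child $(a,z)$ has index $\lambda$, and the right child $(z,c)$ has index at most $U$. Hence $U'\le U$ and $0\le b'-b\le g-g'$.
\item[(iii)] $y(z)-y(a)=\lambda-f(z)$. Hence $w\le(b'-b)+(y(z)-y(a))$.
\end{enumerate}
\end{lemma}

Part (iii) says that a step either improves the best revenue or reveals a drop in demand. The two policies below differ mainly in how they choose $w$.

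\section{The Number of Experiments}\label{sec:count}

Say that a step \emph{clears} its cell if the right child has index at most $\lambda$. The whole cell is then known to have log-revenue at most $\lambda$. The first policy keeps one counter, shared by all cells, which responds to this event.

\begin{algo}\label{alg:count}
Set $\kappa=1$. While $g>\eps$:
\begin{enumerate}
\item Make a step with increment $w=2^{-\kappa}g$.
\item If it clears its cell, set $\kappa\leftarrow\kappa+1$. Otherwise set $\kappa\leftarrow\max\{1,\kappa-1\}$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:count}
Let $\lb>0$ and $\eps\le\min\{1/10,L\}$. Algorithm~\ref{alg:count} is $\eps$-valid, and for every $F\in\Gb$ it makes at most
\[
108\bigl(N^*(F,\eps)+1\bigr)+11\log_2(L/\eps)
\]
experiments.
\end{theorem}

The accuracy $\eps$ enters the algorithm only through the stopping test, so one sequence of prices achieves the bound for all accuracies at once. We have not optimized the constants.

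To see why the bound is additive, view each step as an unreliable comparison of $\lambda$ with $M$. Clearing suggests that the level was too high, and failing to clear suggests that it was too low. The first signal can mislead because the optimum may lie in another cell. The second can mislead because the cell may contain several peaks. The proof charges the misleading steps to the cells of a shortest certificate, a constant number to each. What remains behaves like a single binary search for $M$, although it moves from cell to cell.

\begin{proposition}\label{prop:countlb}
Let $\lb>0$ and $1\le k<L/(5\eps)$.
\begin{enumerate}
\item[(i)] Every $\eps$-valid policy makes at least $\log_2(L/(5\eps))$ experiments in expectation on some point mass.
\item[(ii)] There is a distribution $F_k$ supported on $k$ points with $N^*(F_k,\eps)\ge k$.
\item[(iii)] If $k$ is a power of two, every $\eps$-valid policy that only tests midpoints of cells makes at least $k\log_2(L/(5k\eps))$ experiments on $F_k$.
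\end{enumerate}
\end{proposition}

A point mass has $N^*\le2$, so part (i) shows that the logarithm in Theorem~\ref{thm:count} cannot be removed. Combining the theorem with Propositions~\ref{prop:sweep} and~\ref{prop:countlb} gives the following.

\begin{corollary}\label{cor:atoms}
Let $\lb>0$ and $1\le k<L/(5\eps)$. Among $\eps$-valid policies, the optimal worst-case expected number of experiments on distributions supported on at most $k$ points is $\Theta(k+\log(L/\eps))$. Algorithm~\ref{alg:count} attains this order for all such $k$ simultaneously.
\end{corollary}

\section{The Revenue Given Up}\label{sec:loss}

\subsection{A Policy with Doubly Logarithmic Loss}

Two kinds of demand pull the increment in opposite directions. Near a large atom, a price that is slightly too high loses a constant fraction of the revenue, so increments should be small. On a nearly flat curve with a narrow hidden peak, small increments waste many periods below the optimum, so increments should be large. The second policy tells these cases apart by comparing the gap with the drop in demand across the selected cell.

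\begin{algo}\label{alg:loss}
\emph{Initial phase.} Test $\max\{\xu-j,\xl\}$ for $j=0,1,2,\dots$, until the point just tested is at most $b$.

\noindent\emph{Main phase.} While $g>\eps$, make a step in a cell $(a,c)$ of largest index with increment
\[
w=\frac g2\sqrt{\frac g\theta},\qquad\text{where }\ \theta=\min\{1,\ y(c)-y(a)\}.
\]
\end{algo}

The proof checks that $g\le\theta$, so that $w\le g/2$. The increment is $g/2$ on a flat revenue curve and $g^{3/2}/2$ on a point mass.

\begin{theorem}\label{thm:loss}
Let $\lb\ge0$ and $\eps\le1/10$. Algorithm~\ref{alg:loss} is $\eps$-valid, and for every $F\in\Gb$ its loss is at most
\[
\left(1+\ln\frac{\ub}{\opt(F)}\right)\left(15+\frac52\ln\ln\frac1\eps\right).
\]
If $\lb>0$, the first factor is at most $1+L$.
\end{theorem}

The proof accounts for losses on the axis of conversion rates. A step whose level is at least $M$ is charged to an interval of that axis, and no point of the axis is charged more than $O(\log\log(1/\eps))$ times. The steps whose level is below $M$ may be very numerous, but a packing argument bounds their total loss independently of $\eps$.

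\subsection{A Matching Lower Bound}

In view of Theorem~\ref{thm:count}, one might hope to share the doubly logarithmic cost among the different parts of the price range. This is impossible.

\begin{theorem}\label{thm:losslb}
Let $\lb>0$, $L\ge2$ and $\eps\le1/10$. For every $\eps$-valid policy, possibly randomized, the supremum over $F\in\Gb$ of the expected loss is at least
\[
\frac1{34}\left\lfloor\frac L2\right\rfloor\ln\ln\frac1\eps .
\]
Hence the minimax loss is $\Theta(L\log\log(1/\eps))$ in this range.
\end{theorem}

The hard instances have $\lfloor L/2\rfloor$ stretches of constant revenue, each ending in a sharp drop at a random price. A small peak could hide just before any of the drops. The seller must therefore locate all of them promptly, and she cannot do so without overshooting them repeatedly.

\subsection{Regret over a Finite Horizon}

Now suppose that the seller posts prices for $T$ periods, observes exact conversion rates, and need not produce a certificate. Her regret is $T\opt(F)-\sum_{t\le T}\Rev(p_t\mid F)$.

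\begin{corollary}\label{cor:regret}
For $T\ge10$, a deterministic policy has regret at most $16+\frac52\ln\ln T$ on every distribution on $[0,1]$. The minimax expected regret over these distributions is $\Theta(\log\log T)$.
\end{corollary}

The lower bound is that of \citet{KL}, which uses only point masses. These are regular in the sense of \citet{BBM}. Assuming regularity therefore does not improve the order of the regret, although it reduces the worst-case number of experiments from linear to logarithmic in $1/\eps$.

Two different policies are needed for our two costs. Suppose that $\lb>0$ and that a deterministic $\eps$-valid policy makes at most $N$ experiments and has loss at most $R$ on every point mass. A run is determined by the positions of its at most $R$ zero conversion rates. By Lemma~\ref{lem:gap}, each run confines the log-value to an interval of length at most $5\eps$. Thus $(N+1)^R\ge L/(5\eps)$, as in the familiar egg-dropping puzzle. For fixed $L$, no deterministic policy has both $N=O(\log(1/\eps))$ and $R=O(\log\log(1/\eps))$.

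\section{Noisy Conversion Rates}\label{sec:noise}

Algorithm~\ref{alg:count} can be run on estimates. Let $\lb>0$, fix $\beta\in(0,1)$, and put $q_{\min}=\lb/(e\ub)$. In the $t$-th experiment, offer the price $e^z$ to
\[
S_t=\left\lceil\frac{12}{\eps^2q_{\min}}\ln\frac{4t^2}{\beta}\right\rceil
\]
independent buyers, and let $\hat q$ be the fraction who buy. In place of $y(z)$, record the projection $\hat y(z)$ of $-\ln\max\{\hat q,q_{\min}\}$ onto $[\hat y(a),\hat y(c)]$. Here $\hat y(\xl)=0$ and $\hat y(\xu)=\infty$ by convention. The projection keeps the recorded values monotone.

\begin{proposition}\label{prop:noise}
Let $\lb>0$, $\eps\le\min\{1/10,L\}$ and $F\in\Gb$. With probability at least $1-\beta$, this procedure stops after at most $144(N^*(F,\eps)+1)+11\log_2(L/\eps)$ prices, and the known price with the best recorded revenue earns at least $(1-3\eps)\opt(F)$.
\end{proposition}

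This result concerns the number of distinct prices. We make no claim that the number of buyers is optimal.

\section{Conclusion}

With exact conversion rates, the stopping rule of \citet{BBM} can be reached efficiently without shape restrictions. Not knowing the demand curve costs a constant factor in experiments plus one binary search. With a different policy, it costs only a doubly logarithmic amount of revenue. Two questions remain open. One is the best constant in front of $N^*$. The other is the full trade-off between the two costs: how small can the loss be when the seller may use $O(N^*+B)$ experiments, for a given budget $B$?

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gap}}]
Put $B=e^b$ and $V=e^U$. Under every distribution in $\Gb(\Iset)$, the best known price earns $B$ and no price earns more than $V$. This gives the lower bound.

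The upper bound is trivial if $V=B$, so assume $V>B$. List the known prices as $\lb=p_0<\dots<p_n$, with conversion rates $q_0,\dots,q_n$, and set $p_{n+1}=\ub$ and $q_{n+1}=0$. Choose $j$ with $p_{j+1}q_j=V$, and let $r=\sqrt{BV}/q_j$. Since $p_jq_j\le B$, we have $p_j<r<p_{j+1}$.

Let $F^0$ put mass $q_i-q_{i+1}$ at $p_i$ for $0\le i\le n$. Obtain $F^1$ from $F^0$ by moving the mass at $p_j$ to $r$. Both belong to $\Gb(\Iset)$, with $\opt(F^0)=B$ and $\opt(F^1)=\sqrt{BV}$. A price outside $(p_j,r]$ earns at most $B$ under $F^1$. A price in $(p_j,r]$ earns at most $rq_{j+1}\le Br/p_{j+1}=B\sqrt{B/V}$ under $F^0$. In both cases,
\[
\frac{\Rev(p\mid F^0)}{\opt(F^0)}+\frac{\Rev(p\mid F^1)}{\opt(F^1)}\le1+\sqrt{B/V}.
\]
Averaging over $p\sim\Psi$ proves the upper bound. Finally, $e^{-\eps}\ge1-\eps$, and $\MM(\Iset)\ge1-\eps$ gives $g\le-2\ln(1-2\eps)\le5\eps$ for $\eps\le1/10$.
\end{proof}

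We record a consequence for later use. Let $\lb>0$. A shortest certificate cuts $[\xl,\xu)$ into at most $N^*(F,\eps)+1$ intervals $[\tau_i,\tau_{i+1})$. Its gap is at most $5\eps$ and its best known value is at most $M$. Hence
\begin{equation}\label{eq:cert}
y(\tau_i)+M\ge\tau_{i+1}-5\eps\qquad\text{for every }i.
\end{equation}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sweep}}]
In logarithmic coordinates the iterates are $s_0=\xl$ and $s_{j+1}=y(s_j)+M+\eps$. Since $f\le M$, we have $s_{j+1}\ge s_j+\eps$, so $n\le\lceil L/\eps\rceil$. After testing $s_1,\dots,s_{n-1}$ and a maximizer of $f$, we have $b=M$ and $U\le M+\eps$. By Lemma~\ref{lem:gap}, $N^*\le n$.

If $s_j\in[\tau_i,\tau_{i+1})$, then $s_{j+1}\ge\tau_{i+1}-4\eps$ by \eqref{eq:cert}. Each such interval therefore contains at most five iterates, and $n\le5(N^*+1)$.

If $F$ is supported on $k$ points, test a maximizer of $f$, and test $x+\eps$ for every atom $e^x$ with $x+\eps\le\xu$. Consider a cell $(a,c)$ with $y(a)<\infty$, and let $e^x$ be the smallest atom with $x\ge a$. Then $y(a)=y(x)$ and $c\le x+\eps$, so the index is at most $f(x)+\eps\le M+\eps$. Thus $g\le\eps$.
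\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
We have $z-a=b+w-f(a)\ge w$ and $c-z=U-\lambda=g-w$. The children have indices $z-y(a)=\lambda$ and $c-y(z)\le c-y(a)=U$. Finally, $f(z)=y(a)+\lambda-y(z)$ and $f(z)\le b'$.
\end{proof}

\section{Proofs for Section~\ref{sec:count}}

A subscript $t$ on $b$, $U$ or $g$ refers to the start of step $t$. We first isolate the counting argument. It uses only that the recorded values of $y$ are non-decreasing and that $y(\xl)=0$, so it also applies in Section~\ref{sec:noise}.

\begin{lemma}\label{lem:count}
Suppose that Algorithm~\ref{alg:count} makes at least $K\ge1$ steps, and let $\Lambda=U_K$. Suppose that $[\xl,\xu)$ is partitioned into $m$ intervals $[s,s')$, called pieces, such that
\begin{equation}\label{eq:piece}
y(a)+\Lambda\ge s'\quad\text{whenever $a\in[s,s')$ is known at the start of step $K$.}
\end{equation}
Then $K\le18m+11\log_2(L/\eps)$.
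\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:count}}]
Suppose that the algorithm makes at least $K\ge1$ steps, and let $\Lambda=U_K$. Then $\Lambda\ge M$ and $\Lambda>b_K+\eps$. Cut each interval $[\tau_i,\tau_{i+1})$ of a shortest certificate at those of the points $\tau_{i+1}-j\eps$, $1\le j\le5$, that it contains. This gives $m\le6(N^*+1)$ pieces.

Let $a\in[s,s')$ be known at the start of step $K$. If the piece has length at most $\eps$, then $y(a)+\Lambda\ge a-b_K+\Lambda>a+\eps\ge s'$. Otherwise the piece is $[\tau_i,\tau_{i+1}-5\eps)$, and $y(a)+\Lambda\ge y(\tau_i)+M\ge s'$ by \eqref{eq:cert}. Lemma~\ref{lem:count} now gives the stated bound on $K$. In particular the algorithm stops, and it is valid by Lemma~\ref{lem:gap}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:count}}]
Write $\ell=\log_2(L/\eps)$, and put $\delta_t=\Lambda-b_t$ for $t\le K$. This sequence is non-increasing. Since $g_1=L$, $U_t\ge\Lambda$ and $\delta_K=g_K$,
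\[
\eps<\delta_t\le g_t\le L.
\]
Call a cell \emph{live} if its index is at least $\Lambda$. The cells selected in steps $1,\dots,K$ are live. We classify steps $1,\dots,K-1$ by their children.
\begin{itemize}
\item In a \emph{fork} both children are live. In a \emph{dead end} neither is.
\item In a \emph{left step} only the left child is live. Such a step clears its cell and has $w_t\ge\delta_t$.
\item In a \emph{right step} only the right child is live. Such a step does not clear its cell. It is \emph{inner} if $a$ and $z$ lie in the same piece.
\end{itemize}
An inner step is \emph{large} if $w_t>\delta_t/4$, and \emph{small} otherwise. Let $S$, $P$ and $Q$ be the numbers of left, large inner and small inner steps. Call all other steps \emph{exceptional}. Let $E=E_1+E_0$ be their number, where $E_1$ of them clear and $E_0$ do not.

\medskip\noindent\emph{Step 1: $E\le2(m-1)$.}
If the right child is live, then $c\ge y(z)+\Lambda$. By \eqref{eq:piece}, $c$ then lies beyond the piece of $z$. If the left child is live, then $z\ge y(a)+\Lambda$, so $z$ lies beyond the piece of $a$. No known point lies strictly between $a$ and $c$ before the step. Hence in a fork, and in a right step that is not inner, $z$ is the first known point of its piece. The first piece already contains $\xl$, so there are at most $m-1$ such steps.

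The number of live cells starts at one. It rises by one at each fork, falls by one at each dead end, and is positive at the start of step $K$. So there are no more dead ends than forks.

\medskip\noindent\emph{Step 2: $P\le4m+4\ell\ln2$.}
For a piece $[s,s')$ whose rightmost known point at the start of step $t$ is $a$, define
\[
\rho_t=\min\left\{1,\ \frac{y(a)+\Lambda-s'}{\delta_t}\right\}.
\]
Set $\rho_t=0$ if the piece has no known point. By \eqref{eq:piece}, $\rho_t\in[0,1]$, and $\rho_t$ is non-decreasing in $t$.

Consider an inner step $t$ in this piece. Since $c$ lies beyond the piece, the rightmost known point changes from $a$ to $z$. From $s'>z=y(a)+b_t+w_t$ we get $\rho_t<1-w_t/\delta_t$. Moreover,
\[
\rho_{t+1}\ge\min\left\{1,\ \rho_t+\frac{y(z)-y(a)}{\delta_t}\right\},
\]
and $y(z)-y(a)\ge w_t-(\delta_t-\delta_{t+1})$ by Lemma~\ref{lem:step}(iii). Whichever term attains the minimum,
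\[
\frac{w_t}{\delta_t}\le\rho_{t+1}-\rho_t+\frac{\delta_t-\delta_{t+1}}{\delta_t}\le\rho_{t+1}-\rho_t+\ln\frac{\delta_t}{\delta_{t+1}}.
\]
Summing over all inner steps gives $P/4\le m+\ln(L/\eps)$.

\medskip\noindent\emph{Step 3: $S\le\ell+E_0+P$.}
Put
\[
\Phi_t=\max\{0,\log_2(2w_t/\delta_t)\},\qquad \xi_t=\log_2(\delta_t/\delta_{t+1})\ge0.
\]
The gap never increases. So $w_{t+1}\le w_t/2$ after a clearing step, and $w_{t+1}\le2w_t$ after any step. It follows that $\Phi_{t+1}-\Phi_t-\xi_t$ is at most
\begin{itemize}
\item $-1$ for a left step, because it clears and has $\Phi_t\ge1$;
\item $0$ for any other clearing step;
\item $0$ for a small inner step, because then $2w_{t+1}\le\delta_t$;
\item $1$ for each of the remaining $E_0+P$ steps.
\end{itemize}
Now $\Phi_K\ge0$, while $\Phi_1+\sum_{t<K}\xi_t=\log_2(L/\delta_K)\le\ell$. Summing proves the claim.

\medskip\noindent\emph{Step 4: $Q\le S+E_1$.}
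A small inner step has $w_t\le g_t/4$, so it starts with $\kappa\ge2$ and lowers $\kappa$ by one. The counter starts at its minimum and rises only at the $S+E_1$ clearing steps.

\medskip
Combining the four bounds,
\begin{align*}
K-1=E+S+P+Q&\le E+E_1+2S+P\\
&\le3E+3P+2\ell\le18m-6+(12\ln2+2)\ell.
\end{align*}
Since $12\ln2+2<11$, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:countlb}}]
(i) Draw the log-value of a point mass uniformly from $(\xl,\xu)$, and fix the policy's random seed. Every observation is $0$ or $1$. The log-values consistent with a run form an interval whose length is the gap, which is at most $5\eps$ when the run ends. The complete runs thus form a prefix-free binary code in which each word has probability at most $5\eps/L$. The expected length of such a code is at least its entropy, and hence at least $\log_2(L/(5\eps))$. Now average over the seed.

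(ii) Put $x_i=\xl+iL/k$ for $0\le i<k$. Let $F_k$ be supported on the points $e^{x_i}$, with $y(x_i)=x_i-\xl$. Then $f(x_i)=M$ for every $i$. In any certificate, the cell $(a,c)$ with $a\le x_i<c$ has index at least $M+c-x_i$. By Lemma~\ref{lem:gap}, $c\le x_i+5\eps<x_i+L/k$. So each of the $k$ disjoint intervals $(x_i,x_i+L/k)$ contains a tested point.

(iii) If only midpoints are tested, all cells are dyadic subintervals of $[\xl,\xu]$. So is $(x_i,x_i+L/k)$. The cell in (ii) must then have $a=x_i$ and length at most $5\eps$. This takes at least $\log_2(L/(5k\eps))$ tests inside each of the $k$ intervals.
\end{proof}

\section{Proofs for Section~\ref{sec:loss}}

\subsection{The Upper Bound}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:loss}}]
Put $H=1+\xu-M=1+\ln(\ub/\opt(F))\ge1$. A test at $z$ has loss $1-e^{f(z)-M}\le\min\{1,M-f(z)\}$.

\medskip\noindent\emph{Step 1: the initial phase and validity.}
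The initial phase ends as soon as it tests $\xl$, because $f(\xl)=\xl$. Suppose instead that it reaches $j=\lceil H\rceil$ and tests $\xu-j\le M-1$. A maximizer $x^*$ of $f$ satisfies $x^*\ge M$, so some tested point lies in $[x^*-1,x^*]$. That point has $f\ge M-1$, and the phase ends. It therefore makes at most $H+2$ tests, and its loss is at most $H+2$.

After this phase, any cell below the lowest tested point has index at most $b$ and is never selected. Every other cell has two tested endpoints and length at most one, so its index $f(a)+c-a$ is at most $b+1$. Thus $g\le1$ throughout the main phase. A selected cell satisfies $y(c)-y(a)=U-f(c)\ge g$. Hence
\[
g\le\theta\le1\qquad\text{and}\qquad \tfrac12\eps^{3/2}\le w\le\tfrac12g .
\]
By Lemma~\ref{lem:step}(i), each new point is at distance at least $\frac12\eps^{3/2}$ from all earlier ones. These points lie in a bounded interval, so the algorithm stops. It is valid by Lemma~\ref{lem:gap}.

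\medskip\noindent\emph{Step 2: ranges.}
Define the \emph{range} of a cell $(a,c)$ as $[y(a),y(c))\cap[0,H]$. Disjoint cells have disjoint ranges, and the ranges of two children partition the range of their parent. A selected cell has index at least $M$, so
\begin{equation}\label{eq:room}
y(a)\le c-M\le H-1 .
\end{equation}
Its range therefore has length at least $\theta$, and the range of its left child has length at least $\min\{1,y(z)-y(a)\}$. Call a step of the main phase \emph{low} if $\lambda<M$, and \emph{high} otherwise.

\medskip\noindent\emph{Step 3: the low steps lose at most $4+5H$.}
The left child of a low step has index below $M$, so it is never selected. The ranges of these left children are therefore pairwise disjoint. By Lemma~\ref{lem:step}(iii), $M-f(z)=(M-\lambda)+(y(z)-y(a))$, and $M-\lambda\le g$. The total loss of the low steps is thus at most
\begin{equation}\label{eq:low}
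H+\sum_{t\text{ low}}g_t .
\end{equation}

For a low step $t$, let $A_t$ be the half-open interval that starts at $y(a_t)$ and has length $\min\{w_t,y(z_t)-y(a_t)\}$. By \eqref{eq:room} it lies in the range of the left child, so the $A_t$ are disjoint subsets of $[0,H]$. Lemma~\ref{lem:step}(ii) and (iii) give $w_t\le(g_t-g_{t+1})+|A_t|$. Put $\alpha_t=\sqrt{\theta_t/g_t}\le g_t^{-1/2}$. Then
\begin{equation}\label{eq:gsplit}
g_t=2\alpha_tw_t\le2\,\frac{g_t-g_{t+1}}{\sqrt{g_t}}+2\alpha_t|A_t| .
\end{equation}
The first terms on the right sum to at most $2\int_0^1s^{-1/2}\,ds=4$.

For the second terms, we claim that for every $r\ge1$,
\begin{equation}\label{eq:pack}
\sum_{t\text{ low}:\ \alpha_t\ge r}|A_t|\le H/r^2 .
\end{equation}
The cells selected at these steps are pairwise nested or disjoint. Let $\mathcal S$ be the set of those steps among them whose cells are maximal under inclusion. These cells have disjoint ranges of length at least $\theta_s\ge r^2g_s$, so $\sum_{s\in\mathcal S}g_s\le H/r^2$. If the cell of step $t$ is contained in the cell of step $s\in\mathcal S$, then $t\ge s$, $y(a_t)\ge y(a_s)$, and
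\[
y(a_t)+w_t=z_t-b_t\le c_s-b_s=y(a_s)+g_s .
\]
So $A_t\subseteq[y(a_s),y(a_s)+g_s]$. As the $A_t$ are disjoint, \eqref{eq:pack} follows. Integrating over $r$,
\[
\sum_{t\text{ low}}\alpha_t|A_t|=\int_0^\infty\sum_{t\text{ low}:\ \alpha_t\ge r}|A_t|\,dr\le H+\int_1^\infty\frac{H}{r^2}\,dr=2H .
\]
By \eqref{eq:gsplit}, the gaps of the low steps sum to at most $4+4H$. Now apply \eqref{eq:low}.

\medskip\noindent\emph{Step 4: the high steps lose at most $H(3+\frac52\ln\ln(1/\eps))$.}
For a high step $t$, put
\[
B_t=[z_t-M,\ y(z_t))\cap[0,H].
\]
We have $y(a_t)\le z_t-M\le H-1$. So $B_t$ lies in the range of the left child, and $|B_t|\ge\min\{1,M-f(z_t)\}$ is at least the loss of the step. It suffices to show that each $u\in[0,H]$ belongs to at most $3+\frac52\ln\ln(1/\eps)$ of these intervals.

Fix $u$, and renumber the high steps whose intervals contain $u$ as $1,\dots,n$, in order of time. We may assume $n\ge3$. Just after step $i$, the only cell whose range contains $u$ is the left child of that step. The cell of step $i+1$ is therefore this child or one of its descendants. It has index at most $\lambda_i$, and so
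\begin{equation}\label{eq:chain}
g_{i+1}\le w_i,\qquad z_{i+1}<c_{i+1}\le z_i .
\end{equation}
By Lemma~\ref{lem:step}(i), $z_2\le c_2-g_2/2\le z_1-g_2/2$. For every $i\ge2$ we have
\[
y(c_i)\ge y(z_i)>u\ge z_1-M\qquad\text{and}\qquad y(a_i)\le z_i-M\le z_2-M .
\]
Hence $\theta_i\ge g_2/2$ for every $i\ge2$. Put $r_i=g_i/(2g_2)$. By \eqref{eq:chain}, for $2\le i<n$,
\[
g_{i+1}\le\frac{g_i}{2}\sqrt{\frac{2g_i}{g_2}}=g_i\sqrt{r_i},\qquad\text{that is,}\qquad r_{i+1}\le r_i^{3/2}.
\]
We have $r_2=1/2$. Since $g_2\le w_1\le1/2$, we also have $r_n\ge g_n>\eps$. It follows that $(3/2)^{n-2}\ln2<\ln(1/\eps)$. Because $\frac32\ln2>1$ and $1/\ln\frac32<\frac52$, this gives $n\le3+\frac52\ln\ln(1/\eps)$.

\medskip
Adding Steps 1, 3 and 4, the loss is at most $6+9H+\frac52H\ln\ln(1/\eps)$. This gives the stated bound because $H\ge1$. If $\lb>0$, then $\opt(F)\ge\lb$ and $H\le1+L$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:regret}}]
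Run Algorithm~\ref{alg:loss} with $\eps=1/T$. If it stops before the horizon, post the best known price in the remaining periods. The regret is zero if $\opt(F)=0$. Otherwise the remaining periods contribute at most $T\eps\,\opt(F)\le1$. By Theorem~\ref{thm:loss}, the experiments contribute at most $15+\frac52\ln\ln T$, because $s(1+\ln(1/s))\le1$ for $s\in(0,1]$.

For the lower bound we use the following result of \citet{KL}: if all buyers have the same value, drawn uniformly from $[0,1]$, then every randomized strategy that observes their purchase decisions has expected regret $\Omega(\log\log T)$. For a point mass, the conversion rate is the purchase decision, so the result applies.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:losslb}}]
Rescale so that $\xl=0$, and put $k=\lfloor L/2\rfloor$. Let $R$ be the supremum of the expected loss of the policy. We may assume $R<\infty$. Write $\rho=R/k$.

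\medskip\noindent\emph{Step 1: the instances.}
Draw $\gamma_i$ uniformly from $(2i,2i+1)$, independently for $0\le i<k$ and independently of the policy's seed. Define
\[
y(x)=\begin{cases}
x&\text{if }2i\le x\le\gamma_i\text{ for some }i,\\
2i+2&\text{if }\gamma_i<x<2i+2\text{ for some }i\le k-2,\\
\infty&\text{if }x>\gamma_{k-1}.
\end{cases}
\]
This function is non-decreasing and left-continuous, with $y(0)=0$. It defines a distribution in $\Gb$ with $M=f(0)=0$.

After $t$ tests, let $l_i$ be the largest of $2i$ and the tested points in $[2i,\gamma_i]$. Let $r_i$ be the smallest of $2i+1$ and the tested points above $\gamma_i$. Call $(l_i,r_i)$ the $i$-th \emph{bracket}, and let $W_i(t)=r_i-l_i\le1$. The brackets stay fixed once the policy stops. A test outside the brackets has an outcome determined by the past. A test at $z$ inside the $i$-th bracket reveals only whether $z>\gamma_i$. So, given the seed and the observations, the $\gamma_i$ are independent and uniform on their brackets.

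Call a test inside the $i$-th bracket with $z>\gamma_i$ an \emph{overshoot}. It has $f(z)\le-1$ and loses more than $1/2$. If $\mu_t$ is the probability that test $t+1$ takes place and is an overshoot, then
\begin{equation}\label{eq:mu}
\sum_{t\ge0}\mu_t\le2R .
\end{equation}

The cell containing the $i$-th bracket has index at least $r_i-y(l_i)=W_i$, and $b=0$. By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:final}
W_i\le5\eps\le1/2\quad\text{when the policy stops.}
\end{equation}
In particular, the $i$-th bracket sees an overshoot whenever $\gamma_i<2i+1/2$. By \eqref{eq:mu}, $\rho\ge1/4$.

\medskip\noindent\emph{Step 2: the brackets must shrink quickly.}
Fix $i$, $t\ge1$ and $h\in(0,1]$. Let $\mathcal A$ be the event that $N\ge t$ and that $l_i\le\gamma_i-h$ after $t$ tests. Fix the vector $\gamma$. The event is empty unless $\gamma_i-h\ge2i$. In that case, modify $y$ to equal $\gamma_i-h$ on $(\gamma_i-h,\gamma_i]$. The result is a distribution in $\Gb$ that does not depend on the seed and has optimal log-revenue $h$.

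For every seed in $\mathcal A$, the first $t$ tests avoid the modified interval. The policy then makes the same $t$ tests on the modified distribution, and each loses at least $1-e^{-h}\ge h/2$. Hence $\mathbb P(\mathcal A\mid\gamma)\le2R/(th)$, and the same bound holds for $\mathbb P(\mathcal A)$.

Given a history with $N\ge t$ and $W_i(t)\ge2h$, the event $\mathcal A$ has probability at least $1/2$. So $\mathbb P(N\ge t,\ W_i(t)\ge2h)\le4R/(th)$. Take $h=8R/t$, and use \eqref{eq:final} when $N<t$. We obtain
\[
\mathbb P\bigl(W_i(t)\le\max\{16R/t,\ 5\eps\}\bigr)\ge1/2 ,
\]
which is also trivially true if $8R/t>1$.

Define $J_t=\frac1k\sum_i\mathbb E\ln(1/W_i(t))$ and $t^*=\lceil16R/(5\eps)\rceil$. Since $\ln(1/W_i)\ge0$, the last display gives
\begin{equation}\label{eq:deadline}
t\le16Re^{2J_t}\quad\text{for }0\le t<t^*,\qquad\text{and}\qquad2J_{t^*}\ge\ln\frac1{5\eps}.
\end{equation}

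\medskip\noindent\emph{Step 3: quick shrinking requires overshoots.}
Condition on the seed and the first $t$ observations, and let $\pi$ be the probability that the next test is an overshoot. The expected increase in $\sum_i\ln(1/W_i)$ is the binary entropy of $\pi$. For every $\eta\in(0,1]$ it satisfies
\[
\pi\ln\frac1\pi+(1-\pi)\ln\frac1{1-\pi}\le\pi\ln\frac1\pi+\pi\le\pi\ln\frac1\eta+\eta,
\]
where the last inequality is $\pi\ln(\eta/\pi)\le\eta-\pi$. Choose $\eta_t=(1+t/k)^{-2}$, so that $\sum_{t\ge0}\eta_t\le1+k\le2k$. Taking expectations,
\[
k(J_{t+1}-J_t)\le2\mu_t\ln(1+t/k)+\eta_t .
\]
Put $Z_t=2J_t+\ln(e+16\rho)\ge1$. By \eqref{eq:deadline}, $\ln(1+t/k)\le Z_t$ for $t<t^*$. Therefore
\[
Z_{t+1}\le Z_t\left(1+\frac{4\mu_t+2\eta_t}{k}\right)\qquad\text{for }t<t^*,
\]
and \eqref{eq:mu} gives $\ln Z_{t^*}\le\ln Z_0+8\rho+4$.

Now $\ln Z_0=\ln\ln(e+16\rho)\le16\rho/e\le6\rho$. By \eqref{eq:deadline}, $Z_{t^*}\ge1+\ln(1/(5\eps))\ge\frac12\ln(1/\eps)$. Using $\rho\ge1/4$, we conclude that
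\[
\ln\ln(1/\eps)\le14\rho+4+\ln2\le34\rho .
\]
This is the stated lower bound. The matching upper bound is Theorem~\ref{thm:loss}, since $\ln\ln(1/\eps)>0.8$.
\end{proof}

\section{Proof for Section~\ref{sec:noise}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:noise}}]
Let $\tilde y=\min\{y,L+1\}$, so that $e^{-\tilde y(x)}=\max\{q(e^x),q_{\min}\}$. Condition on the past, and let $q$ be the true conversion rate in experiment $t$. Bernstein's inequality gives
\[
\mathbb P\left(|\hat q-q|>\tfrac\eps2\max\{q,q_{\min}\}\right)\le2\exp\left(-S_t\eps^2q_{\min}/12\right)\le\frac{\beta}{2t^2}.
\]
With probability at least $1-\beta$, none of these deviations occurs. We work on this event. Then $-\ln\max\{\hat q,q_{\min}\}$ is within $\eps$ of $\tilde y(z)$ in every experiment.

By induction, $|\hat y-\tilde y|\le\eps$ at all known points. Indeed, the projection can raise an estimate only to $\hat y(a)\le\tilde y(z)+\eps$, and it can lower one only to $\hat y(c)\ge\tilde y(z)-\eps$. Let $b$ and $U$ now be computed from $\hat y$. The cell containing a maximizer of $f$ shows that $U\ge M-\eps$ at all times.

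Suppose that the procedure makes at least $K\ge1$ steps, and let $\Lambda=U_K$. Inequality \eqref{eq:cert} remains true with $\tilde y$ in place of $y$, because $L+1+M\ge\xu$. So every known $a\in[\tau_i,\tau_{i+1})$ satisfies
\[
\hat y(a)+\Lambda\ge\tilde y(\tau_i)+M-2\eps\ge\tau_{i+1}-7\eps .
\]
As before, $\hat y(a)+\Lambda>a+\eps$ for every $a$ known at the start of step $K$. Cutting each $[\tau_i,\tau_{i+1})$ at the points $\tau_{i+1}-j\eps$, $1\le j\le7$, therefore gives at most $8(N^*+1)$ pieces that satisfy \eqref{eq:piece} for $\hat y$. Lemma~\ref{lem:count} gives the bound on the number of prices.

When the procedure stops, the recommended point $\hat x$ satisfies
\[
\hat x-\tilde y(\hat x)\ge b-\eps\ge U-2\eps\ge M-3\eps .
\]
Since $M\ge\xl$, this forces $\tilde y(\hat x)\le L+3\eps<L+1$. Hence $\tilde y(\hat x)=y(\hat x)$, and the price $e^{\hat x}$ earns at least $e^{-3\eps}\opt(F)\ge(1-3\eps)\opt(F)$.
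\end{proof}

\end{document}
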